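# Minimax estimation of the integrated regression mode for replicated designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the integral of the regression mode can be estimated when the experimenter chooses the design. The conditional density has known Hölder smoothness $\beta\ge2$ in the response and a well separated quadratic peak, and is only measurable in the predictor. We determine the minimax risk, up to logarithmic factors, for every allocation of replicates to randomly placed design points. The lower bound also covers sequential designs. For designs with at most $K$ different replication numbers we find the exact minimax exponent. The one-sample rate $n^{-(\beta-1)/(2\beta+1)}$ is attainable if and only if $\beta\ge\beta_K$, where $\beta_1=4$, $\beta_2\approx2.176$ and $\beta_K\downarrow2$. For $\beta=2$, the number of different replication numbers needed for this rate is asymptotic to $\log\log n/\log(5/2)$.

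**keywords:** Regression mode, replicated design, minimax lower bound, kernel estimation, multilevel estimation.

## 1 Introduction

Kernel estimation of a mode goes back to Parzen (1962). For one sample of size $n$ from a density of smoothness $\beta$, the best rate is $n^{-(\beta-1)/(2\beta+1)}$; see Hasminskii (1979) and Tsybakov (1990). Samanta and Thavaneswaran (1990) treated the conditional mode under random design. Salha (2014) considered the model $Y_i=m(x_i)+\epsilon_i$ with points chosen by the experimenter, taking $x_i=i/n$. His main theorem states that kernel estimators of the regression mode $M(x)$ at distinct points are asymptotically normal and independent. His listed conditions bound $m$ and two $y$-derivatives of the conditional density $f(y|x)$, but impose no smoothness in $x$.

Independence suggests that accuracy can be gained by pooling design points. We ask how much can be gained under conditions of this kind, and by which designs. The target is
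$$\theta=\int_0^1M(x)\,dx .$$
Qiao (2021) and Chen and Gao (2025) obtained one-dimensional rates for related integrals over level sets, using i.i.d. sampling and smoothness in every coordinate. Without smoothness in $x$, observations have to be replicated.

Suppose the design has $N$ distinct points carrying $r_1,\dots,r_N$ observations. We call $\mathbf r=(r_1,\dots,r_N)$ its *profile*, and the distinct values among the $r_j$ its *levels*. Put
$$s=\beta-1,\qquad A=2s+3,\qquad q=2s^2/A,$$
$$\omega_t(r)=\mathbf 1\{r\ge t\}\min(1,r/t^s),\qquad I(t)=\sum_{j=1}^N\omega_t(r_j),\qquad 
\Psi(\mathbf r)=\sup_{t\ge1}\frac{t^{-q/2}}{\sqrt{1+I(t)}} .$$
Under the conditions of Section 2, we show that the minimax risk with profile $\mathbf r$ is $\Psi(\mathbf r)$, up to powers of $\log n$. The formula reflects the following fact. For each $t$, the mode can have a component of size about $t^{-q/2}$ that is practically invisible at points with fewer than $t$ replicates. Measuring it at a single point takes about $t^s$ replicates.

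For designs with at most $K$ levels, the minimax exponent is then
$$\rho_K=\min\Big\{\frac sA,\ \frac12\Big(1-\frac1{G_K}\Big)\Big\},\qquad G_K=1+q+\dots+q^K. \tag{1}$$

The closest earlier methods come from nested simulation (Gordy and Juneja, 2010) and multilevel Monte Carlo (Heinrich, 1998; Giles, 2015). The complexity theorem in Giles (2015), applied to a rate-optimal mode estimator, already gives the rate $n^{-s/A}$ with order $\log n$ levels. Our telescoping sum and averaging over subsamples are taken from that literature. The contribution here is the two-sided bound for every profile and the determination of how many levels are needed.

Other borrowed ideas are moment matching (Lepski et al., 1999), truncated multiscale estimation of polynomial functionals (Kerkyacharian and Picard, 1996), and bias reduction up to the smoothness of a functional (Koltchinskii and Zhilova, 2021). A recursion like the one behind (1), with a $\log\log n$ threshold, occurs for batched bandits (Perchet et al., 2016; Gao et al., 2019).

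Section 2 lists the conditions, and Section 3 proves three lemmas about a single sample. Section 4 contains the theorems and their proofs. Section 5 works out the cases $\beta=3$ and $\beta=2$.

## 2 Conditions

Fix $\beta\ge2$ and $H\ge1$, and let $p=\lceil s\rceil-1$, so that $0<s-p\le1$.

**Condition 1.** At most $n$ observations are taken. Each point $x_i\in[0,1]$, and the decision to stop, is a measurable function of the earlier observations and an independent auxiliary random variable. Given these, $Y_i$ has density $f(\cdot|x_i)$, where $f$ is jointly measurable.

**Condition 2.** For every $x$, the density $f(\cdot|x)$ and its derivatives up to order $p+1$ are bounded by $H$, and
$$|f^{(p+1)}(y|x)-f^{(p+1)}(z|x)|\le H|y-z|^{s-p}.$$

**Condition 3.** For every $x$, there is $M(x)\in[-1,1]$ such that, for all $y$,
$$f(M(x)|x)-f(y|x)\ge H^{-1}\min\{1,(y-M(x))^2\}.$$

Let $\mathcal D$ be the set of univariate densities obeying Conditions 2 and 3, and let $M(F)$ denote the mode of $F\in\mathcal D$. The *risk* of a design and an estimator is
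$$R=\sup_f\{E_f(\hat\theta-\theta)^2\}^{1/2}.$$
Let $R_n(K)$ be its infimum over all estimators and all designs that almost surely have at most $K$ levels. The levels may depend on the data.

Throughout, $n$ is sufficiently large and $H\ge H_0(\beta)$, a constant fixed in Lemma 3. The restriction on $H$ is needed only for lower bounds. Positive constants $c,C$ depend only on $\beta$ and $H$ unless a subscript indicates otherwise, and $\|X\|_\alpha=(E|X|^\alpha)^{1/\alpha}$.

## 3 Preliminary Lemmas

Fix a smooth, compactly supported kernel $L$ with integral one and vanishing moments of orders $1,\dots,p+1$. Let $\hat f_g$ be the kernel estimator with bandwidth $g\le1$, based on between $ct$ and $t$ independent observations from $f\in\mathcal D$. For $0\le k\le p$, the usual bias and variance bounds are
$$|E\hat f_g^{(k+1)}(y)-f^{(k+1)}(y)|\le Cg^{s-k},\qquad \operatorname{Var}\hat f_g^{(k+1)}(y)\le \frac{C}{tg^{2k+3}}. \tag{2}$$
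Put $h=t^{-1/A}$. Since $th\ge1$, Rosenthal's inequality gives, for every $\alpha\ge2$,
$$\|\hat f_h^{(k+1)}(y)-f^{(k+1)}(y)\|_\alpha\le C_\alpha h^{s-k}. \tag{3}$$

**Lemma 1.** *Let $\mu$ maximize $\hat f_h$ over $h^s\mathbb Z\cap[-2,2]$. Then every moment of $W=1+|\mu-M(f)|/h^s$ is bounded uniformly in $t$ and $f\in\mathcal D$.*

**Proof.** Let $y_0$ be a grid point nearest to $M(f)$, and let $y$ be a grid point with $|y-y_0|=ih^s$. Conditions 2 and 3 give $f(y_0)-f(y)\ge ci^2h^{2s}$ for $i\ge C$. Integrating (3), with $k=0$, between $y_0$ and $y$ gives
$$\|(\hat f_h-f)(y)-(\hat f_h-f)(y_0)\|_\alpha\le C_\alpha ih^{2s}.$$
By Markov's inequality, $P(\mu=y)\le C_\alpha i^{-\alpha}$ for $i\ge C$ and every $\alpha\ge2$. ∎

**Lemma 2.** *For every integer $t\ge1$ there is a statistic $T_t$ of $t$ independent observations such that, for all $f\in\mathcal D$,*
$$|ET_t-M(f)|\le Ct^{-q/2},\qquad E(T_t-M(f))^2\le Ct^{s-1-q}.$$

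**Proof.** Write $M=M(f)$. The required bounds equal $Ch^{s^2}$ and $Ch^{3-s}$. If $s=1$, take $T_t=\mu$.

Suppose $s>1$. We split the sample into a fixed number of parts of comparable size. If $t$ is too small for this, we take $T_t=0$. Compute $\mu$ from the first part, and put $a_k=f^{(k+1)}(\mu)$ for $0\le k\le p$.

*Step 1: reduction to a polynomial.* Condition 3 gives $f''(M)\le-2/H$. Hence $f''\le-1/H$ on $[M-\delta,M+\delta]$ for some $\delta=\delta(\beta,H)>0$. Let $v$ be the inverse of $f'$ on this interval. By induction,
$$v^{(\nu)}(f'(y))=f''(y)^{1-2\nu}Q_\nu\big(f''(y),\dots,f^{(\nu+1)}(y)\big),\qquad1\le\nu\le p,$$
with universal polynomials $Q_\nu$. In particular, $v^{(p)}$ is Hölder of order $s-p$, uniformly in $f$.

On the event $|\mu-M|\le\delta$, Taylor expansion of $v(0)$ about $a_0$, with $|a_0|\le H|\mu-M|$, gives
$$M=\mu+\sum_{\nu=1}^p\frac{(-a_0)^\nu}{\nu!}a_1^{1-2\nu}Q_\nu(a_1,\dots,a_\nu)+O(|\mu-M|^s). \tag{4}$$

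Compute $-\hat f_h''(\mu)$ from the second part, and let $\lambda$ be its projection on $[1/H,H]$. Put $z=1+a_1/\lambda$. In the sum in (4), replace $1/a_1$ by
$$-\lambda^{-1}(1+z+\dots+z^p)=(1-z^{p+1})/a_1 .$$
The result is a polynomial $\Gamma$ in $a_0,\dots,a_p$, whose coefficients are known bounded functions of $\lambda$.

On the event above, the replacement costs at most $C|\mu-M||z|^{p+1}$, and (3) gives $E(|z|^{p+1}\mid\mu)\le Ch^{s(s-1)}$. Off that event, $|M-\mu-\Gamma|\le C\le C'|\mu-M|^s$. Lemma 1 therefore yields
$$E|M-\mu-\Gamma|\le Ch^{s^2}. \tag{5}$$

There are boundedly many monomials $a_{k_1}\cdots a_{k_d}$ in $\Gamma$, all of bounded degree. In each of them $a_0$ occurs $\nu\ge1$ times, and every $k_i$ is at most $\nu$.

*Step 2: estimation of a monomial.* Use a fresh part of the sample for each factor. With $g_\ell=2^{-\ell}h$, put
$$\hat D_{i,0}=\hat f_h^{(k_i+1)}(\mu),\qquad \hat D_{i,\ell}=\hat f_{g_\ell}^{(k_i+1)}(\mu)-\hat f_{g_{\ell-1}}^{(k_i+1)}(\mu)\quad(\ell\ge1).$$
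Condition on $(\mu,\lambda)$. The means $D_{i,\ell}$ of these statistics sum over $\ell$ to $a_{k_i}$. Define $e_{k,\ell}=g_\ell^{s-k}$, except that $e_{k,0}=1$ when $k\ge1$. By (2),
$$|D_{i,\ell}|\le CWe_{k_i,\ell},\qquad\|\hat D_{i,\ell}\|_2\le CW2^{\ell A/2}e_{k_i,\ell}. \tag{6}$$
Let $u_0=\lfloor\log_2h^{1-s}\rfloor$, and estimate the monomial by
$$\sum_{\ell_1+\dots+\ell_d\le u_0}\ \prod_{i=1}^d\hat D_{i,\ell_i}. \tag{7}$$
We claim that
$$S_u:=\sum_{\ell_1+\dots+\ell_d=u}\prod_{i=1}^d e_{k_i,\ell_i}\le Ch^s2^{-su}\,2^{p(u-u_0)_+}\{1+(u-u_0)_+\}^d. \tag{8}$$

Call a factor active if $k_i=0$ or $\ell_i\ge1$. Inactive factors equal one. Fix the set of active factors, let $k$ be the largest $k_i$ in it, and suppose that this value occurs $j$ times in the set. The convolution of the active geometric sequences $2^{-(s-k_i)\ell}$, evaluated at $u$, is at most $C(1+u)^{j-1}2^{-(s-k)u}$.

The accompanying power of $h$ is $h^{js}$ if $k=0$, and at most $h^{\nu s+j(s-k)}$ otherwise. Since $\nu\ge k$, in both cases this set contributes at most
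$$Ch^s2^{-su}(h^{s-1}2^u)^k\{h^{s-p}(1+u)\}^{j-1}.$$
Now $h^{s-1}\le2^{-u_0}$ and $h^{s-p}(1+u_0)\le C$, which proves (8).

By independence, (6), (8) and $p<s$, the conditional bias of (7) is at most
$$CW^d\sum_{u>u_0}S_u\le CW^dh^s2^{-su_0}\le CW^dh^{s^2}.$$
Its conditional $L_2$ norm is at most
$$CW^d\sum_{u\le u_0}2^{uA/2}S_u\le CW^dh^s2^{3u_0/2}\le CW^dh^{(3-s)/2}.$$
Let $T_t=\mu+\hat\Gamma$, where $\hat\Gamma$ is obtained by substituting (7) for each monomial. Both assertions follow from (5), Lemma 1 and $h^{2s}\le h^{3-s}$. ∎

The next lemma supplies the example behind the lower bounds. A short ripple moves the mode to the left or to the right, depending on the position of the main peak relative to the ripple. The direction remains hidden unless both can be resolved.

**Lemma 3.** *For $t\ge1$ and every integer $J\ge1$, there are a random density $F\in\mathcal D$, taking finitely many values, and a random sign $\tau$ with $E\tau=0$, with the following properties. Let $Y_1,Y_2,\dots$ be i.i.d. from $F$ given $(F,\tau)$, and put $\zeta_r=E(\tau\mid Y_1,\dots,Y_r)$. Then:*

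*a. $E\{\tau M(F)\}\ge cJ^{-s}t^{-q/2}$.*

*b. $E|\zeta_r|\le(2/J!)^{1/2}$ for $r\le t$.*

*c. $\|\zeta_r\|_\alpha\le C\alpha\,\omega_t(r)^{1/2}$ for $r\ge t$ and $\alpha\ge2$.*

*All values of $F$ are smooth and unimodal. They have mean zero and a common variance that does not depend on $t$ or $J$.*

**Proof.** Fix a smooth, symmetric, unimodal density $f_0$ of compact support such that $f_0>0$ and $f_0'(y)=-\kappa y$ on $[-2,2]$, where $\kappa>0$. Let $\chi$ be smooth, supported in $[-2,2]$, and equal to one on $[-1,1]$. For a small constant $\eta\le1/3$, put $h=t^{-1/A}$ and $b=\eta h^s/J$, and define
$$\phi(y)=\frac{h^s}{24}\frac{d^3}{dy^3}\{y^4\chi(y/h)\},\qquad w(y)=\frac{b^{\beta+3}}{\pi^4}\frac{d^3}{dy^3}\{\chi(y/h^s)\cos(\pi y/b)\}.$$
Both functions have vanishing moments of orders $0,1,2$. They satisfy $|\phi^{(k)}|\le C_kh^{\beta-k}$ and $|w^{(k)}|\le C_kb^{\beta-k}$, and
$$\int\phi^2\le C/t,\qquad\int w^2\le Cb^{2\beta}h^s\le Ct^{-s}. \tag{9}$$

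Let $\xi$ be binomial $(J,1/2)$, and let $\sigma$ be an independent uniform sign. Set
$$F=f_{\xi,\sigma}=f_0+\eta\kappa(\xi/J)\phi+\eta\kappa\sigma w,\qquad\tau=\sigma(-1)^\xi .$$
For $\eta$ small, depending only on $\beta$, we have $F\ge c$ and $F''\le-\kappa/2$ on $[-2,2]$. Elsewhere $F=f_0$. The derivative bounds also give a uniform bound on the Hölder norm in Condition 2. The mode is computed next and lies in $[-1,1]$. Thus $F\in\mathcal D$ for all $H$ above a constant $H_0(\beta)$.

a. For $|y|\le h^s$,
$$F'(y)/\kappa=-(y-\xi b)+\eta\sigma b^s\cos(\pi y/b).$$
The equation $\Delta=\eta b^s\cos(\pi\Delta/b)$ has a solution in $[\eta b^s/2,\eta b^s]$. The point $\xi b+\tau\Delta$ lies in $[-h^s,h^s]$ and is a zero of $F'$, so it is the mode. Since $\tau$ and $\xi$ are independent, $E\{\tau M(F)\}=\Delta$. This proves (a), because $h^{s^2}=t^{-q/2}$.

b. Fix $\sigma$, and put $V=\eta\kappa\phi/f_{0,\sigma}$ on $[-2,2]$ and $V=0$ elsewhere. Under $f_{0,\sigma}$, the variable $V(Y)$ has mean zero. By (9), its variance is at most $1/t$ for small $\eta$. We have
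$$E_\xi\Big\{(-1)^\xi\prod_{i=1}^r\frac{f_{\xi,\sigma}}{f_{0,\sigma}}(y_i)\Big\}=\sum_{U\subset\{1,\dots,r\}}E\{(-1)^\xi(\xi/J)^{|U|}\}\prod_{i\in U}V(y_i).$$
The coefficients are bounded by one. They vanish for $|U|<J$, since a $J$th difference annihilates polynomials of lower degree. The products are orthogonal under $f_{0,\sigma}^{\otimes r}$, so the squared $L_2$ norm of the sum is at most
$$\sum_{k\ge J}\binom rkt^{-k}\le2/J!.$$
Since $E|\zeta_r|=\int|E\{\tau\prod_iF(y_i)\}|\,dy$, the Cauchy–Schwarz inequality and averaging over $\sigma$ give (b).

c. We may assume $t\le r\le t^s$, since $|\zeta_r|\le1$. Put $\Lambda=\sum_{i\le r}\log(f_{\xi,1}/f_{\xi,-1})(Y_i)$. Then
$$|E(\tau\mid\xi,Y_1,\dots,Y_r)|=|\tanh(\Lambda/2)|,$$
so $\|\zeta_r\|_\alpha\le\|\Lambda\|_\alpha$ by Jensen's inequality.

Given $(\xi,\sigma)$, the summands of $\Lambda$ are independent and bounded by $Cb^\beta$. By (9), their second moments are at most $Ct^{-s}$. So are their absolute means, which are Kullback–Leibler divergences and hence at most the corresponding $\chi^2$ divergences. Bernstein's inequality gives
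$$\|\Lambda\|_\alpha\le C\big(rt^{-s}+\sqrt{\alpha rt^{-s}}+\alpha b^\beta\big).$$
Finally, $b^{2\beta}\le t^{-s+s/A}\le rt^{-s}\le1$, which proves (c). ∎

## 4 Main Results

The first two theorems determine the risk of every profile up to logarithmic factors.

**Theorem 1.** *Assume Conditions 1–3, and fix $\mathbf r$ with $\sum r_j\le n$. Draw $X_1,\dots,X_N$ independently and uniformly from $[0,1]$, and take $r_j$ observations at $X_j$. There is an estimator with*
$$R\le C\sum_{t=1,2,4,\dots}\frac{t^{-q/2}}{\sqrt{1+I(t)}}\le C\,\Psi(\mathbf r)\log n. \tag{10}$$

**Proof.** Let $t$ run through $1,2,4,\dots$. Put $\theta_t=\int_0^1E_{f(\cdot|x)}T_t\,dx$ and $\theta_{1/2}=0$. By Lemma 2,
$$\theta=\sum_t(\theta_t-\theta_{t/2}),\qquad|\theta_t-\theta_{t/2}|\le Ct^{-q/2}.$$
For $r_j\ge t$, let $\bar T_{j,t}$ be the average of $T_t$ over $\lfloor r_j/t\rfloor$ disjoint groups of observations at $X_j$. Set $\bar T_{j,1/2}=0$. Lemma 2 gives
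$$E\{\bar T_{j,t}-M(X_j)\}^2\le Ct^{-q}(1+t^s/r_j).$$
The differences $\bar T_{j,t}-\bar T_{j,t/2}$ therefore have variance at most $Ct^{-q}/\omega_t(r_j)$. They are independent over $j$ and have mean $\theta_t-\theta_{t/2}$.

If $I(t)\ge1$, estimate this mean by averaging the differences with weights $\omega_t(r_j)/I(t)$. Otherwise estimate it by zero. In either case the mean squared error is at most $Ct^{-q}/(1+I(t))$.

Adding these estimators and applying Minkowski's inequality gives the first bound. The second follows because the terms with $t>n$ form a geometric series. ∎

**Theorem 2.** *Assume Conditions 1–3. Consider any design, sequential or not, whose profile satisfies $\Psi(\mathbf r)\ge\psi>0$ almost surely under every $f$. Then every estimator has*
$$R\ge c\,\psi\,(\log n)^{-\beta-3}.$$
*This remains true if the conditional densities are known to be unimodal, with $m\equiv0$ and constant error variance.*

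We prove the theorem with the help of two more lemmas. For a finitely supported law $\Pi$ on $\mathcal D$, put $\theta(\Pi)=E_\Pi M(F)$ and define an *ideal experiment* as follows. Draw $F_1,\dots,F_n$ independently from $\Pi$, and draw $Y_{j,1},\dots,Y_{j,n}$ independently from $F_j$. Run the design, answering its $r$th request at its $j$th distinct point with $Y_{j,r}$.

**Lemma 4.** *If $|\hat\theta|\le1$, then $E(\hat\theta-\theta(\Pi))^2\le R^2$ in the ideal experiment. Also $\Psi(\mathbf r)\ge\psi$ almost surely in that experiment.*

**Proof.** Divide $[0,1]$ into $Q$ equal intervals. Let $f(\cdot|x)$ be constant on each, with values drawn independently from $\Pi$. Then $E(\theta-\theta(\Pi))^2\le1/Q$.

The resulting experiment can be coupled to agree with the ideal one until two distinct design points fall in the same interval. The law of the ideal experiment does not depend on $Q$, and its finitely many distinct points have positive separation. Hence the probability of disagreement tends to zero as $Q\to\infty$. Both assertions follow. ∎

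Let $J=\lfloor\log_2n\rfloor+2$ and $\mathcal T=\{1,2,\dots,2^{J-1}\}$. Define $\Pi_0$ by drawing $S$ uniformly from $\mathcal T$, and then drawing $(F,\tau)$ from Lemma 3 with $t=S$. Write $P_0$ for the corresponding ideal experiment. For a fixed $t\in\mathcal T$, put
$$Z_{j,r}=E_0\big(\tau_j\mathbf 1\{S_j=t\}\mid Y_{j,1},\dots,Y_{j,r}\big),\qquad Z_{j,0}=0.$$

**Lemma 5.** *With $P_0$-probability at least $1-n^{-2}$,*
$$Z_{j,r}^2\le CJ^2\omega_t(r)+n^{-2}\qquad\text{for all }j,r\le n.$$

**Proof.** Conditioning also on $S_j$ and using Jensen's inequality gives $\|Z_{j,r}\|_\alpha\le\|\zeta_r\|_\alpha$ for $\alpha\ge1$.

For $r<t$, Lemma 3(b) gives $E_0|Z_{j,r}|\le n^{-5}$ for large $n$. The asserted inequality then fails with probability at most $n^{-4}$. For $r\ge t$, the same conclusion follows from Lemma 3(c) and Markov's inequality with $\alpha=4\log n$. A union bound completes the proof. ∎

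**Proof of Theorem 2.** Truncating the estimator, we may assume $|\hat\theta|\le1$. The function $I$ is nonincreasing and vanishes beyond $n$, so
$$\max_{t\in\mathcal T}\frac{t^{-q}}{1+I(t)}\ge2^{-q}\Psi(\mathbf r)^2.$$
Put $B_t=2^qt^{-q}\psi^{-2}$ and $\mathcal E_t=\{1+I(t)\le B_t\}$. By Lemma 4, one of these $J$ events occurs almost surely. Fix $t$ with $P_0(\mathcal E_t)\ge1/J$. In particular, $B_t\ge1$.

Let $\gamma=c_1J^{-2}B_t^{-1/2}$, with $c_1\le1/2$ to be chosen. Let $\Pi_1$ have density $1+\gamma\tau\mathbf 1\{S=t\}$ with respect to $\Pi_0$, and let $P_1$ be its ideal experiment. By Lemma 3(a),
$$d_n:=\theta(\Pi_1)-\theta(\Pi_0)\ge c\gamma J^{-s-1}t^{-q/2}\ge c\,c_1\psi J^{-s-3}. \tag{11}$$

Interrupt the design just before any observation that would make $1+I(t)$ exceed $B_t$. Since $I(t)$ cannot decrease as observations are added, $\mathcal E_t$ is exactly the event that no interruption occurs. Let $r_j'$ be the replication numbers of the interrupted run. Let $P_0',P_1'$ be the laws of its data, including the auxiliary variable.

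The design rule is the same under both laws, so its contribution cancels from the likelihood ratio:
$$\frac{dP_1'}{dP_0'}=\prod_{j=1}^n(1+\gamma Z_{j,r_j'}).$$
For the same reason, the posterior distribution factorizes over design points. Hence $Z_{j,r_j'}$ is the posterior mean of $\tau_j\mathbf 1\{S_j=t\}$ given all the interrupted data, and $E_0Z_{j,r_j'}=0$.

Now use $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$. Together with Lemma 5 and $|Z_{j,r}|\le1$, this gives
$$\mathrm{KL}(P_0',P_1')\le\gamma^2E_0\sum_jZ_{j,r_j'}^2\le C\gamma^2J^2B_t=Cc_1^2J^{-2}.$$
For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/(2J)$.

Let $\mathcal A=\{|\hat\theta-\theta(\Pi_0)|<d_n/2\}$. The event $\mathcal E_t\cap\mathcal A$ is determined by the interrupted data, so
$$P_0(\mathcal A^c)+P_1(\mathcal A)\ge P_0(\mathcal E_t)-\frac1{2J}\ge\frac1{2J}.$$
One of the two mean squared errors is therefore at least $d_n^2/(16J)$. Lemma 4 and (11) give $R\ge c\psi J^{-s-7/2}$, which implies the stated bound. The last assertion holds because only the densities of Lemma 3 were used. ∎

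We now optimize over designs with a given number of levels.

**Theorem 3.** *Assume Conditions 1–3, and let $\rho_K$ be given by (1). Uniformly in $K\ge1$,*
$$R_n(K)\ge c\max\{n^{-s/A},\ n^{-\rho_K}(\log n)^{-\beta-3}\}. \tag{12}$$
*For each fixed $K$, a nonsequential design with at most $K$ levels has risk at most $C_Kn^{-\rho_K}$.*

*Consequently, for fixed $K$, we have $R_n(K)=O(n^{-s/A})$ if and only if $\beta\ge\beta_K$. Here $\beta_K$ is the unique value of $\beta>2$ at which $3sG_{K-1}=A$. The sequence $\beta_K$ decreases strictly to $2$.*

**Proof.** *Lower bound.* Take $f(\cdot|x)$ independent of $x$ and equal to either $f_0$ or $f_0+\eta\kappa\phi$, with $t=n$ in the proof of Lemma 3. The modes differ by $\eta n^{-s/A}$, and the $\chi^2$ divergence is at most $1/n$ for small $\eta$. Every design sees at most $n$ i.i.d. observations, so Le Cam's two-point bound gives the first term of (12).

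Next consider a profile with levels $t_1<\dots<t_{K'}$, where $K'\le K$. Put $t_0=1$, $t_{K'+1}=2n$ and $U=2n\Psi(\mathbf r)^2$. For $k\le K'$ and $t>t_{k-1}$, at most $n/t_k$ points contribute to $I(t)$. For $t>t_{K'}$, none does. Thus
$$1+I(t)\le2n/t_k\qquad(t>t_{k-1},\ 1\le k\le K'+1).$$
Letting $t\downarrow t_{k-1}$ gives $t_k\le Ut_{k-1}^q$. Iterating, we obtain $2n\le U^{G_{K'}}$, and so
$$\Psi(\mathbf r)^2\ge(2n)^{-1+1/G_K}.$$
Theorem 2, together with the first term, now gives (12).

*Upper bound.* Take integers $1=t_0\le t_1\le\dots\le t_K$ and budgets $n_k\ge t_k$ with $\sum n_k\le n$. Use $\lfloor n_k/t_k\rfloor$ points with $t_k$ replicates each. For $t\le t_k$, we then have $1/I(t)\le2(t_k+t^s)/n_k$.

Since $s-q=3s/A>0$, summing geometric series in (10) gives
$$R\le C\sum_{k=1}^K\Big(\frac{t_kt_{k-1}^{-q}+t_k^{s-q}}{n_k}\Big)^{1/2}+Ct_K^{-q/2}, \tag{13}$$
with $C$ independent of $K$. Choose
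$$n_k=n/K,\qquad t_k=\big\lceil\min(n^{G_{k-1}/G_K},\,n^{1/s})\big\rceil.$$
For large $n$ we have $t_k\le n_k$, and also $t_k^{s-q}\le Cn^{1-q/s}$. Because $G_{k-1}=1+qG_{k-2}$, with $G_{-1}=0$, either $t_kt_{k-1}^{-q}\le2n^{1/G_K}$ or $t_k=t_{k-1}$. In the latter case $t_kt_{k-1}^{-q}\le t_k^{s-q}$. Finally, $t_K^{-q}\le n^{-2\rho_K}$. As $q/s=2s/A$, (13) gives $R\le C_Kn^{-\rho_K}$.

*Threshold.* The equality $\rho_K=s/A$ is equivalent to $G_K\ge A/3$, that is, to
$$(3s/A)\,G_{K-1}\ge1.$$
The left side is continuous in $s$ and strictly increasing in both $s$ and $K$. It is at least one at $s=3$. At $s=1$ it equals $1-(2/5)^K$, and for every $s>1$ its limit as $K\to\infty$ exceeds one. This proves the assertions about $\beta_K$. ∎

**Theorem 4.** *Assume Conditions 1–3 with $\beta=2$. Then $R_n(K)\le Cn^{-1/5}$ for $K=\lceil\log\log n/\log(5/2)\rceil$. Conversely, $R_n(K_n)=O(n^{-1/5})$ implies*
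$$K_n\ge\frac{\log\log n-\log\log\log n}{\log(5/2)}-O(1).$$

**Proof.** Here $q=2/5$ and $1/G_K\ge\frac35(1+q^{K+1})$, so $\rho_K\le\frac15-\frac3{10}q^{K+1}$. By (12), the rate $n^{-1/5}$ forces $q^{K_n+1}\log n=O(\log\log n)$. This proves the converse.

For the upper bound, put $z_i=(5/2)^i+2i+1$. Let $K'\le K$ be the least integer with $z_{K'}\ge\log n$. With $i=K'-k$, choose
$$t_k=\lceil ne^{-z_i}\rceil,\qquad n_k=2^{-i-1}n.$$
Then $t_0=1$, $t_{K'}\ge ne^{-2}$, and $t_k\le2ne^{-z_i}\le n_k$ for $k\ge1$. Moreover,
$$\frac{t_k^{1-q}}{n_k}\le\frac{t_kt_{k-1}^{-q}}{n_k}\le2^{i+2}n^{-q}e^{-z_i+qz_{i+1}}\le Cn^{-2/5}(2e^{-6/5})^i.$$
Since $2e^{-6/5}<1$, the bound (13) with $K'$ levels is at most $Cn^{-1/5}$. ∎

## 5 Applications

A design without replicates, such as $x_i=i/n$, has $\Psi=1$. By Theorem 2 it attains no polynomial rate under Conditions 1–3. More generally, if every $r_j\le\bar r$, then $\Psi\ge\bar r^{-q/2}$. Up to logarithmic factors, the one-sample rate therefore requires that $n^{1/(\beta-1)}$ replicates be allowed at a point. We illustrate the remaining results in two cases.

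### 5.1 Three bounded derivatives

For $\beta=3$ we have $q=8/7$, and the one-sample rate is $n^{-2/7}$. The best balanced design, with equally many observations at each point, has the smaller exponent $\rho_1=4/15$.

Two levels remove this loss. Spend half the budget on points with $\lceil n^{1/2}\rceil$ replicates and half on points with $\lceil n^a\rceil$ replicates. By (13), the risk is $O(n^{-2/7})$ for every $a\in[1/16,3/7]$.

### 5.2 Two bounded derivatives

The case $\beta=2$ corresponds to the smoothness condition of Salha (2014). The densities used in our lower bounds satisfy his conditions on $m$, on the errors and on $f$. The minimax exponents are:

| Number of levels | 1 | 2 | 3 | unrestricted |
|---|---|---|---|---|
| Exponent | $1/7$ | $7/39$ | $39/203$ | $1/5$ |

Every additional level gains a power of $n$, and no fixed number of levels is optimal. Slightly more smoothness changes this: three levels suffice from $\beta_3\approx2.050$ onwards, and two from $\beta_2\approx2.176$. A single level suffices only from $\beta_1=4$.

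## 6 Conclusion

Under Conditions 1–3, the functional $\Psi$ describes, up to logarithmic factors, what each replication profile reveals about the integrated regression mode. It gives the exact exponent for every fixed number of levels, and the exact smoothness at which that number of levels attains the one-sample rate. Choosing the points and the levels sequentially does not improve these exponents.

We have not determined the exact logarithmic factor for a general profile, or for $K$ levels when $\beta<\beta_K$. The designs and estimators depend on $\beta$, and adaptation to unknown smoothness is not treated.

## References

Chen, X. and Gao, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

Gao, Z., Han, Y., Ren, Z. and Zhou, Z. (2019). Batched multi-armed bandits problem. In *Advances in Neural Information Processing Systems 32*.

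Giles, M. B. (2015). Multilevel Monte Carlo methods. *Acta Numerica*, 24:259–328.

Gordy, M. B. and Juneja, S. (2010). Nested simulation in portfolio risk measurement. *Management Science*, 56:1833–1848.

Hasminskii, R. Z. (1979). Lower bound for the risks of nonparametric estimates of the mode. In *Contributions to Statistics*, pages 91–97. Reidel.

Heinrich, S. (1998). Monte Carlo complexity of global solution of integral equations. *Journal of Complexity*, 14:151–175.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *The Annals of Statistics*, 24:485–507.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57:351–386.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

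Parzen, E. (1962). On estimation of a probability density function and mode. *The Annals of Mathematical Statistics*, 33:1065–1076.

Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *The Annals of Statistics*, 44:660–681.

Qiao, W. (2021). Nonparametric estimation of surface integrals on level sets. *Bernoulli*, 27:155–191.

Salha, R. B. (2014). Kernel estimation of the regression mode for fixed design model. *Electronic Journal of Applied Statistical Analysis*, 7(2):315–325.

Samanta, M. and Thavaneswaran, A. (1990). Non-parametric estimation of the conditional mode. *Communications in Statistics, Theory and Methods*, 19:4515–4524.

Tsybakov, A. B. (1990). Recursive estimation of the mode of a multivariate distribution. *Problems of Information Transmission*, 26:31–37.
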